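\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sd}{sd}
\newcommand{\U}{\mathcal{U}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\tF}{\widetilde{F}}

\title{The limits of remeasurement in nonparametric simulation extrapolation with symmetric errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonparametric simulation extrapolation adds to each observation the sum of $\lambda$ errors, drawn from a pool of $m$ observed errors. We determine how accurately, in Kolmogorov distance, the distribution that this step targets can be estimated when the errors are symmetric. For every continuous symmetric error distribution, the pool contributes an error of order at least $\min\{1,(\lambda/m)^{1/2}\}$ to the original procedure, once $\lambda$ and $m$ pass a threshold depending on the model. Giving each draw a random sign can do much better. For $\lambda$ past the same threshold, its error equals the relative error of a winsorized sample variance, up to absolute constants and an additive $m^{-1/2}$. We then prove a lower bound for all estimators, which shows that the signed procedure attains the minimax rate under a bound on any standardized moment of order between two and four. For kurtosis at most $K\geq4$ this rate is $\{\min(\lambda,K,m)/m\}^{1/2}$, and enlarging the main study does not improve it. The results concern the simulation step, and not the choice of extrapolant.
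\end{abstract}

\section{Introduction}
Simulation extrapolation, or SIMEX, corrects for measurement error by first making it worse. The analyst adds artificial error to the data, records how an estimator responds, and extends that response back to the point where there is no error \citep{Cook,Carroll}. The artificial error is usually normal, though it can also be built from random contrasts of replicates \citep{Devanarayan}. \citet{Spicker} propose a version which needs no parametric error model, the NP-SIMEX. It collects a pool of $m$ errors from validation data or replicates, and adds the sum of $\lambda$ draws from this pool to each observation.

The theory of the NP-SIMEX rests on showing that the remeasured data have nearly the distribution they would have had with genuinely new errors. The argument of \citet{Spicker} bounds the contribution of the pool by a multiple of $\lambda m^{-1/2}$. Their simulations show instability when the pool is small and the errors are large, and they note that convergence is governed by the size of the validation sample. This raises the question of how much of the limitation belongs to the proof, how much to the procedure, and how much to the problem itself.

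We study this question for continuous symmetric errors, symmetry being the assumption under which the NP-SIMEX is developed for replicates. Theorem~\ref{thm:plain} shows that, for large $\lambda$ and $m$, no analysis of the original procedure can give a rate better than $\min\{1,(\lambda/m)^{1/2}\}$ at any such error distribution. Theorem~\ref{thm:signed} identifies the error when each draw is given a random sign, up to constants and an additive $m^{-1/2}$, with the lower half of the bound holding for large $\lambda$. It needs no moments, and no relation between $\lambda$ and $m$. Theorem~\ref{thm:minimax} shows that no estimator improves on the rate of the signed procedure over classes defined by a moment of order between two and four.

Remeasurement is a bootstrap of a sum with resample size $\lambda$, and the closest earlier results come from that literature. Symmetrizing an empirical distribution goes back to \citet{Efron}. Limit laws for bootstrapped sums are given by \citet{Athreya} and \citet{ArconesGine}, and surveyed by \citet{Csorgo}. \citet{Arcones} finds asymptotic orders of the Kolmogorov error for a fixed distribution under arbitrary resample sizes. Two standard arguments give bounds which are uniform in the distribution. Comparison with subsampling \citep{Politis,Bickel,Romano} gives order $(\lambda/m)^{1/2}+\lambda^2/m$. The Berry--Esseen theorem, used as in \citet{Singh}, gives order $(K/\lambda)^{1/2}+(K/m)^{1/2}$ for a symmetrized pool with kurtosis $K$. At $\lambda=m^{1/2}$ and bounded $K$, the better of these is $m^{-1/4}$, whereas we obtain $m^{-1/2}$. Edgeworth expansions can narrow this gap, but they require a condition such as Cram\'er's, which we do not impose. The form of Theorem~\ref{thm:signed} resembles the two-sided bounds of \citet{Hall} for the central limit theorem.

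\section{Background}
\subsection{Notation and Available Data}
The error-prone measurement is $X^*=X+U$, where $U$ is independent of the univariate $X$ and of any outcomes or other covariates. Write $F$ for the distribution of $U$ and $G$ for that of $X^*$. Unless stated otherwise, $F$ is symmetric about zero and has no atom at zero. We identify a measure with its distribution function, so that the supremum norm $\|\cdot\|$ gives the Kolmogorov distance. The letters $c$ and $C$ denote positive absolute constants, and $A\asymp B$ means $cB\leq A\leq CB$.

The main study gives independent observations $X_1^*,\dots,X_n^*$ from $G$. Auxiliary data give a pool $\U=(U_1,\dots,U_m)$ of independent observations from $F$, in one of two ways. With \emph{validation data}, internal or external, $X$ and $X^*$ are both recorded for $m$ individuals, and the pool contains the differences. With \emph{replicates}, each individual is measured twice, with independent and identically distributed symmetric errors. Then $X_i^*$ is the mean of the two measurements, $U_i$ is half of their difference, and $m=n$. By symmetry $U_i$ has the same distribution $F$ as the error in $X_i^*$. Our bounds allow the pool to depend on the main study.

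\subsection{Nonparametric Simulation Extrapolation}
Let $\hF$ be the empirical distribution of the pool. For a positive integer $\lambda$, the NP-SIMEX adds $\lambda$ independent draws from $\hF$ to each $X_i^*$. Let $\hF_{n,\lambda}$ be the empirical distribution of the result. Its target is
\[F_\lambda=G*F^{*\lambda}.\]
To estimate $\theta=\mathbf{T}(F_X)$, where $F_X$ is the distribution of $X$, the analyst averages $\mathbf{T}(\hF_{n,\lambda})$ over $B$ remeasured data sets. This is done for each $\lambda$ in a grid $\Lambda$, and the averages are extrapolated to $\lambda=-1$.

The consistency and normality theorems of \citet{Spicker} are derived from their Lemmas 1 and 3, which bound $\|\hF_{n,\lambda}-F_\lambda\|$ for fixed $\lambda$. The induction in their Lemma 3 gives $\|\hF^{*\lambda}-F^{*\lambda}\|\leq\lambda\|\hF-F\|$. This is the source of the factor $\lambda m^{-1/2}$.

\section{Signed Nonparametric Simulation Extrapolation}
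\subsection{Estimation Procedure}
The \emph{signed NP-SIMEX} multiplies every draw from the pool by an independent random sign, and leaves the other steps unchanged. Equivalently, it draws from
\[\tF=\frac1m\sum_{i=1}^mP_{U_i},\qquad P_u=\tfrac12(\delta_u+\delta_{-u}).\]
With replicates, this amounts to randomizing which measurement is labelled first. Write $\tF_{n,\lambda}$ for the empirical distribution of one data set remeasured in this way.

The contributions of the pool to the errors of the two procedures are
\[\widehat\Delta_{\lambda,m}=E\|G*\hF^{*\lambda}-F_\lambda\|,\qquad \widetilde\Delta_{\lambda,m}=E\|G*\tF^{*\lambda}-F_\lambda\|.\]
All remaining variation is of order $n^{-1/2}$. Indeed, applying Lemma~\ref{lem:max} of the Appendix once to the main study, and once to the simulated draws given the data, shows that
\begin{equation}\label{eq:main}
\left|E\|\hF_{n,\lambda}-F_\lambda\|-\widehat\Delta_{\lambda,m}\right|\leq 8n^{-1/2},\qquad
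\left|E\|\tF_{n,\lambda}-F_\lambda\|-\widetilde\Delta_{\lambda,m}\right|\leq 8n^{-1/2}.
\end{equation}

\subsection{Illustration and Theoretical Justification}
Normal errors suggest what to expect. The sum of $\lambda$ draws from the pool is centred at $\lambda$ times the pool mean, which is of order $\lambda m^{-1/2}$, while its spread is of order $\lambda^{1/2}$. Random signs remove this displacement. What remains is the error in the pool variance, whose relative size is $m^{-1/2}$ for every $\lambda$. For general errors there are two difficulties. The variance may not exist, and $F^{*\lambda}$ may have features, such as a near-lattice structure, which are far larger than $m^{-1/2}$ and which no normal approximation captures.

To handle the first of these we winsorize. Let $s_\lambda$ be the solution of
\[E\min(1,U^2/s_\lambda^2)=\frac1{8\lambda},\]
which is unique and increases to infinity with $\lambda$. Define
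\[W=\frac{\min(|U|,s_\lambda)}{\{E\min(U^2,s_\lambda^2)\}^{1/2}},\qquad R_{\lambda,m}=\frac1mE\Big(\sum_{i=1}^mW_i^4\Big)^{1/2},\]
where $W_i$ is computed from $U_i$. Then $EW^2=1$, $W^2\leq8\lambda$ and $m^{-1/2}\leq R_{\lambda,m}\leq1$. By the Marcinkiewicz--Zygmund inequality,
\[R_{\lambda,m}\asymp m^{-1/2}+E\Big|\frac1m\sum_{i=1}^mW_i^2-1\Big|.\]
So, apart from the term $m^{-1/2}$, $R_{\lambda,m}$ is the relative error of a winsorized sample variance.

The pool can only matter when the added errors are not negligible beside $X^*$. Let $\lambda_G$ be the least positive integer $\lambda$ with $\int\min(1,x^2/s_\lambda^2)\,dG(x)\leq1/8$. This is always finite. The next two theorems hold for any distribution $G$. Taking $G=\delta_0$, for which $\lambda_G=1$, gives statements about the bootstrap of a sum.

\begin{theorem}\label{thm:plain}
Suppose that $F$ is symmetric with no atom at zero. If $\min(\lambda,m)\geq\lambda_G$, then
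\[\widehat\Delta_{\lambda,m}\geq c\min\{1,(\lambda/m)^{1/2}\}.\]
\end{theorem}

\begin{theorem}\label{thm:signed}
Suppose that $F$ is symmetric with no atom at zero. For all $\lambda,m\geq1$, we have $\widetilde\Delta_{\lambda,m}\leq CR_{\lambda,m}$. If $\lambda\geq\lambda_G$, then
\[\widetilde\Delta_{\lambda,m}+m^{-1/2}\asymp R_{\lambda,m}.\]
\end{theorem}

The whole distribution function is therefore estimated as accurately as a single variance, whatever fine structure it has. The term $m^{-1/2}$ cannot be dropped from the last display, since errors equal to $\pm1$ give $\tF=F$. By Theorem~\ref{thm:plain} and (\ref{eq:main}), the original remeasurement is inconsistent when $\lambda$ is of order $m$ or larger. The signed version need not have any such limit.

\begin{corollary}\label{cor}
Suppose that $F$ is symmetric with no atom at zero, and let $m\to\infty$. Then $\sup_\lambda\widetilde\Delta_{\lambda,m}\to0$ if and only if $EU^2<\infty$. Moreover, $\sup_\lambda\widetilde\Delta_{\lambda,m}=O(m^{-1/2})$ if and only if $EU^4<\infty$.
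\end{corollary}

It remains to ask whether some other use of the data could do better. Let $\mathcal{M}(\nu,K)$ contain the models in which $X$ and the errors are absolutely continuous, the errors are symmetric, and $F$ satisfies $E|U|^\nu\leq K(EU^2)^{\nu/2}<\infty$. Set
\[r^*=\min\left\{1,\ \Big(\frac{\lambda}{m}\Big)^{1/2},\ \Big(\frac{K\lambda^{2-\nu/2}}{m}\Big)^{1/2},\ \frac{(Km)^{2/\nu}}{m}\right\}.\]

\begin{theorem}\label{thm:minimax}
Suppose that $2\leq\nu\leq4$, $K\geq4$ and $\lambda,m\geq1$. Consider either validation data with any $n\geq m$, or replicates with $n=m$. Then
\[c\,r^*\leq\inf_{\check F}\sup_{\mathcal{M}(\nu,K)}E\|\check F-F_\lambda\|\leq\sup_{\mathcal{M}(\nu,K)}E\|\tF_{n,\lambda}-F_\lambda\|\leq C\,r^*,\]
where the infimum is over all estimators based on the observed data. The lower bound also holds for estimating $F_\lambda(x)$ at a single point $x$, which depends only on $\lambda$ and the type of data.
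\end{theorem}

For $\nu=4$ the rate is $\{\min(\lambda,K,m)/m\}^{1/2}$. The cost of remeasurement grows with $\lambda$ until $\lambda$ reaches the kurtosis bound, and then stops growing. For $\nu=2$ the rate is $\min\{1,(\lambda/m)^{1/2}\}$, so symmetry and a finite variance alone give no uniform gain over the order in Theorem~\ref{thm:plain}. The rate does not involve $n$. Thus the dependence on the validation sample noted by \citet{Spicker} is unavoidable when estimating $F_\lambda$.

\subsection{Consequences for the Extrapolated Estimator}
Suppose that $|\mathbf{T}(H)-\mathbf{T}(H')|\leq L\|H-H'\|$, which is the boundedness condition of \citet{Spicker}. Let $\widetilde\theta(\lambda)$ be the average of $\mathbf{T}(\tF_{n,\lambda})$ over any number of remeasured data sets. A least squares polynomial extrapolation has the form $\sum_{\lambda\in\Lambda}\alpha_\lambda\widetilde\theta(\lambda)$ with fixed weights. Theorem~\ref{thm:signed} and (\ref{eq:main}) give, with $R_{0,m}=0$,
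\[E\Big|\sum_{\lambda\in\Lambda}\alpha_\lambda\{\widetilde\theta(\lambda)-\mathbf{T}(F_\lambda)\}\Big|\leq CL\sum_{\lambda\in\Lambda}|\alpha_\lambda|\,(R_{\lambda,m}+n^{-1/2}).\]
With bounded kurtosis and $n\geq m$, the grid therefore affects this bound only through $\sum|\alpha_\lambda|$.

In the other direction, $\mathbf{T}(H)=H(x)$ is bounded and Fr\'echet differentiable. Theorem~\ref{thm:minimax} shows that these conditions do not allow the points $\mathbf{T}(F_\lambda)$ of the SIMEX curve to be estimated at a uniform rate better than $r^*$.

\section{Heavy-Tailed Errors}
Let $w$ be the smallest non-negative number with $P(W>w)\leq1/m$. Lemma~\ref{lem:quantile} shows that
\begin{equation}\label{eq:quantile}
R_{\lambda,m}\asymp\{m^{-1}E\min(W,w)^4\}^{1/2}+E\{W^2I(W>w)\}.
\end{equation}
Suppose that $P(|U|>u)$ is of order $u^{-d}$ for large $u$. This covers the $t$-distributed errors simulated by \citet{Spicker}, and averages of two such errors. In this section constants may depend on $F$, and $m\geq2$.

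If $d>2$, then $s_\lambda$ is of order $\lambda^{1/2}$ and $w$ is of order $\min(\lambda^{1/2},m^{1/d})$, and the first term in (\ref{eq:quantile}) gives the order of $R_{\lambda,m}$. If $d<2$, then $W^2$ takes its maximum value $8\lambda$ with probability of order $1/\lambda$. Table~\ref{tab} lists the resulting rates.

\begin{table}[ht]
\centering
\caption{\label{tab}The order of $R_{\lambda,m}$ for symmetric errors with tail index $d$. For the original procedure, the lower bound of Theorem~\ref{thm:plain} applies in every row.}
\begin{tabular}{ll}
\hline
Tail index & Order of $R_{\lambda,m}$\\
\hline
$d>4$ & $m^{-1/2}$\\
$d=4$ & $\{1+\log\min(\lambda,m)\}^{1/2}m^{-1/2}$\\
$2<d<4$ & $\min(\lambda^{1-d/4}m^{-1/2},\,m^{2/d-1})$\\
$d<2$ & $\min\{1,(\lambda/m)^{1/2}\}$\\
\hline
\end{tabular}
\end{table}

With $t_3$ errors, for instance, the error of the signed procedure grows like $\lambda^{1/4}m^{-1/2}$. It levels off at $m^{-1/3}$ when $\lambda$ reaches $m^{2/3}$. The error of the original procedure is bounded away from zero once $\lambda$ is of order $m$.

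\section{Discussion}
For symmetric errors, the accuracy with which the simulation step can be performed is set by the size of the pool and the tails of the errors. Over the moment classes considered here, random signs are enough to reach the best possible rate. With replicates they cost nothing, since symmetry has already been assumed in forming the pool.

Our lower bounds apply to $F_\lambda$ and to points on the SIMEX curve. They are not lower bounds for the extrapolated parameter, and we have not addressed the bias from a misspecified extrapolant. The constants have not been optimized, so the theorems do not quantify the gain on a short grid. For asymmetric errors with mean zero, centring the pool is the natural counterpart of adding signs. Our proofs do not cover that case.

\appendix
\section*{Proof of Theorems}
We use three known results.
\begin{enumerate}
\item[(i)] If the $\zeta_i$ are independent with mean zero and total variance $v>0$, then \citep{Bikelis}
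\[\Big|P\Big(\sum\zeta_i\leq x\Big)-\Phi(x/\sqrt v)\Big|\leq \frac{C\sum E|\zeta_i|^3}{(\sqrt v+|x|)^3}.\]
\item[(ii)] If $f$ is a bounded symmetric function of $a$ independent and identically distributed variables, then its conditional expectation given $k$ of them has variance at most $(k/a)\var f$. This follows from the Hoeffding decomposition; see \citet{Dembo}.
\item[(iii)] If the $\zeta_i$ are independent with mean zero, then $E|\sum\zeta_i|\asymp E(\sum\zeta_i^2)^{1/2}$. This is the Marcinkiewicz--Zygmund inequality.
\end{enumerate}
We also use two elementary facts. Convolution with a probability measure does not increase $\|\cdot\|$. For probability measures $M,M'$ and continuous $g$, the quantity $|\int g\,d(M-M')|$ is at most $\|M-M'\|$ times the total variation of $g$.

Throughout, $p=\lambda/m$ and $h(u)=\min(1,|u|)$, with $h=h(U)$ and $h_i=h(U_i)$. Extend the pool to an infinite independent sequence from $F$. For a finite list $N$ of non-negative integers, write
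\[|N|=\sum_iN_i,\qquad V(N)=\sum_iN_i^2,\qquad H_N=P_{U_1}^{*N_1}*P_{U_2}^{*N_2}*\cdots.\]
Symmetry gives $EP_U=F$, so $EH_N=F^{*a}$ when $N$ consists of $a$ ones. We call $N$ \emph{multinomial of size $a$} if it holds the counts of $a$ uniform draws from $\{1,\dots,m\}$, made independently of the errors. In that case
\begin{equation}\label{eq:multi}
\tF^{*a}=E(H_N\mid\U),\qquad EV(N)\leq a+a^2/m.
\end{equation}

The first two lemmas are standard. The second adapts the blocking argument of \citet{Hoeffding}.

\begin{lemma}\label{lem:max}
If $M_1,\dots,M_q$ are independent random finite measures on $\mathbb{R}$ with total masses $T_j$, then $E\|\sum_j(M_j-EM_j)\|^2\leq16\sum_jET_j^2$.
\end{lemma}
\begin{proof}
Draw $S_j$ from $M_j/T_j$ when $T_j>0$. By Jensen's inequality it suffices to treat $M_j=T_j\delta_{S_j}$. Symmetrization with random signs costs a factor of $4$. After conditioning and ordering the $S_j$, the norm is at most the largest absolute partial sum of the signed $T_j$. Doob's inequality costs another factor of $4$.
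\end{proof}

\begin{lemma}\label{lem:blocks}
Let $a\leq m$ and $q=\lfloor m/a\rfloor\geq m/(2a)$. There are independent random measures $H_1,\dots,H_q$, each distributed as $H_N$ for $N$ multinomial of size $a$, such that $E(H_j\mid\U)=\tF^{*a}$. The same holds with $\delta_u$ and $\hF$ in place of $P_u$ and $\tF$.
\end{lemma}
\begin{proof}
Permute the pool at random, and take $q$ disjoint blocks of $a$ errors. For each block draw an independent multinomial list. Attach its non-zero entries, of which there are at most $a$, to the errors in that block, and let $H_j$ be the resulting convolution. The blocks are independent and identically distributed. Given the pool, the multiplicities attached to $U_1,\dots,U_m$ by any one block are again multinomial, by exchangeability.
\end{proof}

Drawing with replacement can use the same error more than once. The next lemma allows us to separate the repeated uses. Its essential feature is the factor $\eta$ in the conclusion.

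\begin{lemma}\label{lem:decouple}
Let $H$ and $H'$ be random probability measures with $E\|H-EH\|^2\leq\eta^2$ and $E\|H'-EH'\|^2\leq\eta^2$. Suppose that for some $\rho\leq1$ and all bounded measurable $f$ and $g$,
\[\Big|\cov\Big(\int f\,dH,\int g\,dH'\Big)\Big|\leq\rho\,\sd\Big(\int f\,dH\Big)\sd\Big(\int g\,dH'\Big).\]
Then $\|E(H*H')-(EH)*(EH')\|\leq8\eta\sqrt\rho$.
\end{lemma}
\begin{proof}
We may take $0<\eta\leq1$ and $\rho>0$. Convolving $H$ with a normal distribution preserves the hypotheses, and the conclusion survives as its variance tends to zero. We may therefore assume that $EH$ is continuous.

Fix $x$, and let $H''$ be the image of $H'$ under $t\mapsto x-t$. We must compare the masses which $E(H\otimes H'')$ and $EH\otimes EH''$ give to $\{(s,t):s\leq t\}$. Divide the line into consecutive intervals $I_1,\dots,I_J$, each of $EH$-mass $1/J$. For $M=H$ or $M=H''$, the differences $|M(I_j)-EM(I_j)|$ are at most $2\|M-EM\|$ and sum to at most $2$. Hence $\sum_j\var M(I_j)\leq4\eta$.

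The set $\{s\leq t\}$ consists of the rectangles $I_j\times(I_{j+1}\cup\dots\cup I_J)$, together with a subset of $\bigcup_jI_j\times I_j$. The $H''$-mass of a half-line has standard deviation at most $\eta$. On the rectangles, the two masses therefore differ in total by at most
\[\rho\eta\sum_j\sd H(I_j)\leq\rho\eta(4J\eta)^{1/2}.\]
The set $\bigcup_jI_j\times I_j$ has mass $1/J$ under $EH\otimes EH''$, and so mass at most $1/J+4\rho\eta$ under either measure. Choose $J=\lceil1/(\eta\sqrt\rho)\rceil\leq2/(\eta\sqrt\rho)$. The total difference is at most $\eta(\sqrt8\rho^{3/4}+\rho^{1/2}+4\rho)\leq8\eta\sqrt\rho$.
\end{proof}

In Lemmas~\ref{lem:normal}--\ref{lem:core}, $F$ is any symmetric distribution, possibly with an atom at zero, which satisfies
\begin{equation}\label{eq:scale}
1/16\leq\lambda Eh^2\leq1/8.
\end{equation}
Put $\kappa=\lambda Eh^4$, so that $1/(256\lambda)\leq\kappa\leq1/8$. Let $\Phi_a$ be the normal distribution with mean zero and variance $aEh^2$.

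\begin{lemma}\label{lem:normal}
Let $N$ be a fixed list with $\lambda/12\leq|N|\leq\lambda$, and set
\[\xi=\Big|\sum_iN_i(h_i^2-Eh^2)\Big|+\Big(\sum_iN_ih_i^4\Big)^{1/2}.\]
Then $E\xi^2\leq4\kappa V(N)/\lambda$ and $\|H_N-\Phi_{|N|}\|\leq C\xi$. If $\xi\leq1/400$, then for all $x$,
\[|H_N(x)-\Phi_{|N|}(x)|\leq C\xi(1+|x|)^{-2}.\]
\end{lemma}
\begin{proof}
We have $E\xi^2\leq2\{V(N)+|N|\}Eh^4$, which gives the first claim. Suppose that $\xi\leq1/400$. Then $h_i<1$, and so $h_i=|U_i|$, whenever $N_i\geq1$. Thus $H_N$ is the distribution of a sum of independent symmetric terms with total variance $v=\sum N_ih_i^2$. Their third absolute moments sum to $\sum N_ih_i^3\leq\xi\sqrt v$.

The variance $v$ is within $\xi$ of $|N|Eh^2\in[1/192,1/8]$, so $1/400\leq v\leq1$. The last claim follows from (i), together with the mean value theorem applied to the variance of the normal distribution function. The bound on the norm follows from this when $\xi\leq1/400$, and is trivial otherwise.
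\end{proof}

In particular, suppose that $\lambda/12\leq a\leq\lambda$, and that $N$ is either multinomial of size $a$ or a list of $a$ ones. Then (\ref{eq:multi}) gives
\begin{equation}\label{eq:normal}
E\|H_N-\Phi_a\|^2\leq CE\xi^2\leq C\kappa(1+p).
\end{equation}

\begin{lemma}\label{lem:bias}
If $p\leq1$ and $\lambda/3\leq a\leq\lambda$, then $\|E\tF^{*a}-F^{*a}\|\leq C(p\kappa)^{1/2}$.
\end{lemma}
\begin{proof}
First fix a list $N$ with $|N|=a$. Put $\eta_N=\{\kappa V(N)/\lambda\}^{1/2}$, and let $n_k$ be the number of entries which are at least $k$. Since $V(N)\geq a$, Lemma~\ref{lem:normal} shows that $EH_N$ and $F^{*a}$ are both within $C\eta_N$ of $\Phi_a$. Hence
\begin{equation}\label{eq:crude}
\|EH_N-F^{*a}\|\leq C\eta_N.
\end{equation}

We improve this when at least $a/2$ entries of $N$ equal one. Form $N^{(k)}$ by reducing every entry larger than $k$ to $k$, and then appending ones to restore the total $a$. Thus $N^{(a)}=N$, $EH_{N^{(1)}}=F^{*a}$ and $V(N^{(k)})\leq V(N)$.

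Take $k\geq2$ with $n_k\geq1$. Let $\mathcal{J}$ be the set of the $n_k$ positions at which $N^{(k)}$ equals $k$, and let $e\geq a/2$ be the number of ones in $N^{(k)}$. Let $N'$ equal one on $\mathcal{J}$ and on $\lceil e/2\rceil$ of those ones, and zero elsewhere. Put $N''=N^{(k)}-N'$. Both lists have total at least $\lceil e/2\rceil\geq a/4\geq\lambda/12$. Furthermore,
\[H_{N^{(k)}}=H_{N'}*H_{N''},\qquad (EH_{N'})*(EH_{N''})=EH_{N^{(k-1)}}.\]
By Lemma~\ref{lem:normal}, the two factors satisfy the first hypothesis of Lemma~\ref{lem:decouple} with $\eta=C\eta_N$.

The factors are conditionally independent given $(U_i)_{i\in\mathcal{J}}$, and $H_{N'}$ is a symmetric function of $|N'|$ errors. When $k=2$, the factor $H_{N''}$ is likewise a symmetric function of $|N''|$ errors. By (ii) and the Cauchy--Schwarz inequality, the covariance hypothesis holds with
\[\rho_2=\min(1,4n_2/a),\qquad\rho_k=\min\{1,2(n_k/a)^{1/2}\}\quad(k\geq3).\]
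Applying Lemma~\ref{lem:decouple} and summing over $k$ gives
\begin{equation}\label{eq:fine}
\|EH_N-F^{*a}\|\leq C\eta_N\sum_{k\geq2}\sqrt{\rho_k}.
\end{equation}

Now let $N$ be multinomial of size $a$. Then $E\eta_N^2\leq2\kappa$. Also $En_k\leq m\binom ak m^{-k}\leq ap^{k-1}/k!$, which gives $E\rho_k\leq2^{3-k}p$ for every $k\geq2$. The expected number of draws whose index is drawn more than once is at most $ap$. The event that fewer than $a/2$ entries equal one therefore has probability at most $2p$. Use (\ref{eq:crude}) on this event and (\ref{eq:fine}) off it. Averaging over $N$, the Cauchy--Schwarz inequality gives
\[\|E\tF^{*a}-F^{*a}\|\leq C\sqrt{2\kappa}\Big\{\sqrt{2p}+\sum_{k\geq2}(2^{3-k}p)^{1/2}\Big\}\leq C(p\kappa)^{1/2}.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:core}
Under (\ref{eq:scale}), $E\|\tF^{*\lambda}-F^{*\lambda}\|\leq C(p\kappa)^{1/2}$ for every $m\geq1$.
\end{lemma}
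\begin{proof}
If $p\geq1$, this follows from (\ref{eq:multi}), (\ref{eq:normal}) and Jensen's inequality. If $\lambda=1$, it follows from Lemma~\ref{lem:max} and $\kappa\geq1/256$. Assume then that $p<1$ and $\lambda\geq2$. With $a_1=\lceil\lambda/2\rceil$ and $a_2=\lfloor\lambda/2\rfloor\geq\lambda/3$,
\[\tF^{*\lambda}-F^{*\lambda}=(\tF^{*a_1}-F^{*a_1})*\tF^{*a_2}+(\tF^{*a_2}-F^{*a_2})*F^{*a_1}.\]

Put $\eta=\sqrt\kappa\leq1$ and $Q(M)=\sup_yM([y,y+\eta])$. For $\lambda/3\leq a\leq\lambda$ we have $Q(M)\leq C\eta+2\|M-\Phi_a\|$. By (\ref{eq:normal}), both $M=\tF^{*a_2}$ and $M=F^{*a_1}$ therefore satisfy $EQ(M)\leq C\eta$. In view of Lemma~\ref{lem:bias}, it suffices to prove that
\begin{equation}\label{eq:goal}
E\|(\tF^{*a}-E\tF^{*a})*M\|\leq C(p\kappa)^{1/2}
\end{equation}
for $\lambda/3\leq a\leq\lambda$ and any random probability measure $M$ with $EQ(M)\leq C\eta$. No independence of $M$ from the pool is assumed.

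Take the blocks of Lemma~\ref{lem:blocks}, so that $q\geq1/(2p)$. Let $\xi_j$ be the variable of Lemma~\ref{lem:normal} for block $j$, and put $\chi_j=I(\xi_j\leq1/400)$. Define
\[D'=\frac1q\sum_{j=1}^q\big[\chi_j(H_j-\Phi_a)-E\{\chi_j(H_j-\Phi_a)\}\big],\]
and define $D''$ in the same way with $1-\chi_j$. Then $\tF^{*a}-E\tF^{*a}=E(D'+D''\mid\U)$. By (\ref{eq:normal}), $P(\chi_1=0)\leq C\kappa$. Applying Lemma~\ref{lem:max} to $(1-\chi_j)H_j$ and to $(1-\chi_j)\Phi_a$ gives $E\|D''\|^2\leq C\kappa/q$. This bounds the contribution of $D''$ to (\ref{eq:goal}).

For $D'$, use the cells $I_\ell=(\ell\eta,(\ell+1)\eta]$, $\ell\in\mathbb{Z}$. At their endpoints, Lemma~\ref{lem:normal} gives
\[\sum_\ell ED'(\ell\eta)^2\leq\frac{C\kappa}q\sum_\ell(1+|\ell|\eta)^{-4}\leq\frac{C\eta}q.\]
Within the cells, apply Lemma~\ref{lem:max} to the restrictions of $\chi_jH_j$ and $\chi_j\Phi_a$ to $I_\ell$. This gives
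\begin{align*}
\sum_\ell E\sup_{y\in I_\ell}|D'(y)-D'(\ell\eta)|^2&\leq\frac Cq\sum_\ell\{EH_1(I_\ell)^2+\Phi_a(I_\ell)^2\}\\
&\leq\frac Cq\{EQ(H_1)+Q(\Phi_a)\}\leq\frac{C\eta}q.
\end{align*}
Let $\bar D=E(D'\mid\U)$ and $S=\sum_\ell\sup_{y\in I_\ell}\bar D(y)^2$. The last two displays and Jensen's inequality show that $ES\leq C\eta/q$. For every $x$,
\[|\bar D*M(x)|^2\leq\int\bar D(x-y)^2\,dM(y)\leq Q(M)\,S.\]
Therefore $E\|\bar D*M\|\leq\{EQ(M)\}^{1/2}(ES)^{1/2}\leq C\eta q^{-1/2}$, which proves (\ref{eq:goal}).
\end{proof}

We now return to a symmetric $F$ with no atom at zero. The following splitting at an upper quantile is of the type used by \citet{Johnson}.

\begin{lemma}\label{lem:quantile}
The relation (\ref{eq:quantile}) holds.
\end{lemma}
\begin{proof}
Put $S=\sum_{i\leq m}\min(W_i,w)^4$. Then $(\sum W_i^4)^{1/2}\leq S^{1/2}+\sum W_i^2I(W_i>w)$, which gives the upper bound.

Since $P(W\geq w)\geq1/m$, we have $ES\geq w^4$, and so $ES^2\leq(ES)^2+w^4ES\leq2(ES)^2$. H\"older's inequality now gives $ES^{1/2}\geq(ES/2)^{1/2}$. Finally, considering the event that exactly one $W_i$ exceeds $w$,
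\[E\max_iW_i^2\geq mE\{W^2I(W>w)\}P(W\leq w)^{m-1}\geq e^{-1}mE\{W^2I(W>w)\}.\]
Both $S^{1/2}$ and $\max_iW_i^2$ are at most $(\sum W_i^4)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
Put $r=\min(\lambda,m)$ and $d=\lambda/r\geq1$, and rescale so that $s_r=1$. Thus $Eh^2=1/(8r)$. Let $\bar h(u)=\operatorname{sign}(u)h(u)$, which has mean zero, and let $g(y)=\max\{-3,\min(3,y/d)\}$. Take $X^*\sim G$ and $N$ multinomial of size $\lambda$, independent of each other and of the pool. Define
\[\Gamma=\int g\,d(G*\hF^{*\lambda})=E\Big\{g\Big(X^*+\sum_iN_iU_i\Big)\,\Big|\,\U\Big\},\qquad S_i=X^*+\sum_{j\neq i}N_jU_j.\]
The pair $(S_i,N_i)$ is independent of $U_i$, and $g$ is non-decreasing. Hence
\begin{align*}
\cov\Big\{\Gamma,\sum_i\bar h(U_i)\Big\}&=\sum_iE\big[\{g(S_i+N_iU_i)-g(S_i)\}\bar h(U_i)\big]\\
&\geq Eh^2\cdot E\sum_i\min(1,N_i/d)\,I(|S_i|\leq2d).
\end{align*}

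Since $r\geq\lambda_G$, we have $P(|X^*|\leq1)\geq7/8$. At most $r$ entries of $N$ are non-zero, so the chance that any corresponding error exceeds one in absolute value is at most $1/8$. Chebyshev's inequality for $\sum_{j\neq i}N_j\bar h(U_j)$ then gives
\[P(|S_i|\leq2d\mid N)\geq\frac78\Big\{1-\frac18-\frac{V(N)}{8rd^2}\Big\}.\]
By (\ref{eq:multi}), $EV(N)\leq2rd^2$. The sum $\sum_i\min(1,N_i/d)$ is at most $r$. Its mean is at least $r/2$, because $\min(1,x)\geq x-x^2/4$. The covariance is therefore at least
\[\frac1{8r}\cdot\frac78\Big(\frac r2-\frac r8-\frac r4\Big)=\frac7{512}.\]
As $\var\sum_i\bar h(U_i)=m/(8r)$, we obtain $\var\Gamma\geq cr/m$.

We also have $E(\Gamma-E\Gamma)^4\leq C(r/m)^2$. For $\lambda>m$ this holds because $|\Gamma|\leq3$. For $\lambda\leq m$, Lemma~\ref{lem:blocks} expresses $\Gamma$ as a conditional expectation of an average of $\lfloor m/\lambda\rfloor$ independent bounded variables. H\"older's inequality gives $E|\Gamma-E\Gamma|\geq c(r/m)^{1/2}$. Finally,
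\[E|\Gamma-E\Gamma|\leq2E\Big|\Gamma-\int g\,dF_\lambda\Big|\leq12\widehat\Delta_{\lambda,m}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signed}]
Rescale so that $s_\lambda=1$. Then $\lambda Eh^2=1/8$ and $W=(8\lambda)^{1/2}h$.

\emph{Upper bound.} It suffices to take $G=\delta_0$. Put
\[\tau=w(8\lambda)^{-1/2},\qquad\kappa_\tau=\lambda E\min(h,\tau)^4,\qquad\beta=\lambda E\{h^2I(h>\tau)\}.\]
Lemma~\ref{lem:quantile} states that $R_{\lambda,m}\asymp(p\kappa_\tau)^{1/2}+\beta$. If $\tau=1$, the result is Lemma~\ref{lem:core}. If $\beta>1/16$, it is trivial. Assume then that $\tau<1$ and $\beta\leq1/16$.

Let a superscript $\circ$ mark quantities computed from the errors $U_iI(|U_i|\leq\tau)$. Their distribution satisfies (\ref{eq:scale}) with $\kappa^\circ\leq\kappa_\tau$, so Lemma~\ref{lem:core} gives
\begin{equation}\label{eq:trunc}
E\|(\tF^\circ)^{*\lambda}-(F^\circ)^{*\lambda}\|\leq C(p\kappa_\tau)^{1/2}.
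\end{equation}

Let $N$ be multinomial of size $\lambda$, or a list of $\lambda$ ones. Write $H_N=H_N^\circ*L$, where $L$ collects the factors $P_{U_i}^{*N_i}$ with $|U_i|>\tau$. Let $A$ be the event that there is such a factor with $N_i\geq1$. Then $P(A)\leq\min(1,p)$, and
\[\|H_N-H_N^\circ\|\leq2I(A)\|H_N^\circ-\Phi_\lambda^\circ\|+\|\Phi_\lambda^\circ*L-\Phi_\lambda^\circ\|.\]
By (\ref{eq:normal}) and the Cauchy--Schwarz inequality, the first term has mean at most
\[C\{\min(1,p)(1+p)\kappa_\tau\}^{1/2}\leq C(p\kappa_\tau)^{1/2}.\]
Taylor's theorem and the symmetry of $P_u$ give $\|\Phi_\lambda^\circ*P_u-\Phi_\lambda^\circ\|\leq Ch(u)^2$. Adding the factors of $L$ one at a time bounds the second term by $C\sum_iN_ih_i^2I(h_i>\tau)$, which has mean $C\beta$.

The two choices of $N$ show that $E\|\tF^{*\lambda}-(\tF^\circ)^{*\lambda}\|$ and $\|F^{*\lambda}-(F^\circ)^{*\lambda}\|$ are both at most $CR_{\lambda,m}$. Together with (\ref{eq:trunc}), this proves the upper bound.

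\emph{Lower bound.} Let
\[g(y)=\int_{-1}^1(1-|t|)\cos(ty)\,dt=\Big\{\frac{\sin(y/2)}{y/2}\Big\}^2.\]
This function has finite total variation, and $1-g(y)\asymp h(y)^2$. Let $\varphi$ and $\widetilde\varphi$ be the characteristic functions of $F$ and $\tF$, which are real, and put $\gamma(t)=\int\cos(tx)\,dG(x)$. For $|t|\leq1$ we have $1-\cos(tu)\leq2h(u)^2$. Hence $\varphi(t)\geq1-1/(4\lambda)$ and $\varphi(t)^{\lambda-1}\geq3/4$. Since $\lambda\geq\lambda_G$, we also have $\gamma(t)\geq3/4$.

For these $t$ and every $z\in[-1,1]$,
\[z^\lambda\geq\varphi^\lambda+\lambda\varphi^{\lambda-1}(z-\varphi).\]
This is an equality when $\lambda=1$, and follows from convexity when $z\geq0$. When $z<0$ and $\lambda\geq2$, the right side is at most $\lambda\varphi^{\lambda-1}z\leq z\leq z^\lambda$. Taking $z=\widetilde\varphi(t)=m^{-1}\sum_i\cos(tU_i)$, we find that
\[\int g\,d(G*\tF^{*\lambda}-F_\lambda)=\int_{-1}^1(1-|t|)\gamma\,(\widetilde\varphi^{\lambda}-\varphi^\lambda)\,dt\geq-\frac1m\sum_{i=1}^m\{\psi(U_i)-E\psi(U)\},\]
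where
\[\psi(u)=\lambda\int_{-1}^1(1-|t|)\gamma(t)\varphi(t)^{\lambda-1}\{1-\cos(tu)\}\,dt\asymp\lambda h(u)^2.\]
A variable with mean zero has expected positive part equal to half of its mean absolute value. Using (iii), the triangle inequality and $\psi(U)\asymp W^2$,
\begin{align*}
\widetilde\Delta_{\lambda,m}&\geq\frac cmE\Big|\sum_i\{\psi(U_i)-E\psi(U)\}\Big|\\
&\geq\frac cm\Big[E\Big\{\sum_i\psi(U_i)^2\Big\}^{1/2}-m^{1/2}E\psi(U)\Big]\geq cR_{\lambda,m}-Cm^{-1/2}.
\end{align*}
With the upper bound and $R_{\lambda,m}\geq m^{-1/2}$, this completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Theorem~\ref{thm:signed}, it suffices to prove the statements for $R_{\lambda,m}$, using only large $\lambda$ in the necessity parts. For every $t>0$,
\[\sup_\lambda R_{\lambda,m}\leq\frac{t^2m^{-1/2}+E\{U^2I(|U|>t)\}}{E\min(U^2,s_1^2)}.\]
Thus a finite variance is sufficient for the first statement. If $EU^2=\infty$, then $E\{W^2I(|U|>t)\}\to1$ as $\lambda\to\infty$. As in Lemma~\ref{lem:quantile},
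\[R_{\lambda,m}\geq E\{W^2I(|U|>t)\}P(|U|\leq t)^{m-1}.\]
Letting $\lambda$ and then $t$ tend to infinity gives $R_{\lambda,m}\to1$ for each $m$.

For the second statement, $R_{\lambda,m}\leq(EW^4/m)^{1/2}$, and $EW^4$ is bounded in $\lambda$ when $EU^4<\infty$. Conversely, suppose that the rate is $O(m^{-1/2})$, so that $EU^2<\infty$. For fixed $\lambda$, the law of large numbers gives $m^{1/2}R_{\lambda,m}\to(EW^4)^{1/2}$. Hence $EW^4$ is bounded in $\lambda$, and monotone convergence gives $EU^4<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bound.} Let $\mu_k(s)=E\min(|U|,s)^k$. For almost every $s>0$, the derivative of $\log\{\mu_\nu(s)/\mu_2(s)^{\nu/2}\}$ is
\[\nu P(|U|>s)\Big\{\frac{s^{\nu-1}}{\mu_\nu(s)}-\frac s{\mu_2(s)}\Big\}\geq0.\]
It follows that $EW^\nu\leq K$. Since $W^2\leq8\lambda$ and $EW^2=1$, we have $EW^4\leq\min\{8\lambda,K(8\lambda)^{2-\nu/2}\}$. Now
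\[R_{\lambda,m}\leq1,\qquad R_{\lambda,m}\leq\Big(\frac{EW^4}m\Big)^{1/2},\qquad R_{\lambda,m}\leq\frac1mE\Big(\sum_iW_i^\nu\Big)^{2/\nu}\leq\frac{(Km)^{2/\nu}}m.\]
Thus $R_{\lambda,m}\leq Cr^*$. Apply Theorem~\ref{thm:signed} and (\ref{eq:main}), noting that $n^{-1/2}\leq m^{-1/2}\leq r^*$.

\emph{Lower bound.} We use Le Cam's two-point method. Put
\[b=\min\{\lambda,(Km)^{2/\nu}\},\qquad\epsilon=\frac{\min(b^{-1},Kb^{-\nu/2})}{200},\qquad\delta=\frac14\min\{\epsilon,(\epsilon/m)^{1/2}\}.\]
Then $1\leq b\leq\lambda$, and
\begin{equation}\label{eq:sep}
b\delta\geq\frac1{800}\min\Big\{1,\ Kb^{1-\nu/2},\ \Big(\frac bm\Big)^{1/2},\ \Big(\frac{Kb^{2-\nu/2}}m\Big)^{1/2}\Big\}\geq\frac{r^*}{800}.
\end{equation}
For the last step, note that $Kb^{1-\nu/2}\geq(Km)^{2/\nu}/m$. If $b=\lambda$, the last two terms appear in $r^*$. Otherwise both are at least $\min(1,b/m)$, and $b/m=(Km)^{2/\nu}/m$.

Let $\mathcal{S}(a,t)$ be the distribution of $(a+b\Pi_t)^{1/2}\zeta$, where $\Pi_t$ is Poisson with mean $t$ and $\zeta$ is an independent standard normal variable. These distributions are symmetric, are absolutely continuous for $a>0$, and satisfy $\mathcal{S}(a,t)*\mathcal{S}(a',t')=\mathcal{S}(a+a',t+t')$. For $t\leq2\epsilon$, the distribution $\mathcal{S}(1,t)$ has variance at least one. Its absolute moment of order $\nu$ is at most
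\[3(1+4b^{\nu/2}E\Pi_t^2)\leq3+48b^{\nu/2}\epsilon\leq3+K/4\leq K.\]
It therefore satisfies the moment condition, as does any rescaling of it.

For $j=0,1$, put $t_j=\epsilon+j\delta$ and define model $j$ as follows. Any outcomes and other covariates are independent of $X$ and the errors, and have the same distribution in both models.
\begin{itemize}
\item With validation data, let $U\sim\mathcal{S}(1,t_j)$ and $X\sim\mathcal{S}(1,3\epsilon-t_j)$. Then $G=\mathcal{S}(2,3\epsilon)$ in both models, so the unvalidated individuals carry no information about $j$. Also $F_\lambda=\mathcal{S}(\lambda+2,3\epsilon+\lambda t_j)$.
\item With replicates, let each error have distribution $\mathcal{S}(1/2,t_j/2)$, and let $2X$ be standard normal. After multiplying the variables by two, $F$ becomes $\mathcal{S}(1,t_j)$ and $F_\lambda$ becomes $\mathcal{S}(\lambda+2,(\lambda+1)t_j)$.
\end{itemize}

The Kullback--Leibler divergence of $\mathcal{S}(a,t')$ from $\mathcal{S}(a,t)$ is at most that between the Poisson distributions, which is at most $(t'-t)^2/t$. In either design, the divergence between the two distributions of the data is thus at most $3m\delta^2/(2\epsilon)\leq3/32$. By Pinsker's inequality, their total variation distance is at most $1/4$.

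In either design the two targets are, up to a common scale, $\mathcal{S}(\lambda+2,t)$ at two values of $t\in[0,5\lambda\epsilon]$ which differ by at least $\lambda\delta$. The value of this distribution function at $\lambda^{1/2}$ is
\[\Psi(t)=E\phi(b\Pi_t),\qquad\phi(y)=\Phi\big[\{\lambda/(\lambda+2+y)\}^{1/2}\big].\]
The function $\phi$ is decreasing, with $-\phi'\geq c/\lambda$ on $[0,2\lambda]$. Since $E(b\Pi_t)\leq\lambda/40$, we have $P(b\Pi_t\leq\lambda)\geq1/2$. Using $b\leq\lambda$,
\[-\Psi'(t)=E\{\phi(b\Pi_t)-\phi(b\Pi_t+b)\}\geq cb/\lambda.\]
The two targets therefore differ at this point by at least $cb\delta$, which is at least $cr^*$ by (\ref{eq:sep}). For any estimator of this value, the mean absolute errors under the two models sum to at least the separation multiplied by one minus the total variation distance. One of them is therefore at least $cr^*$.
\end{proof}

\end{document}
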